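# Sharp Minimum Information Bounds for Hidden Variables within Families of Distributions with Exchangeable Replicas

Claude

*Autonomous unpublished manuscript*

## Abstract

Many entropic tests of a causal structure need an observable lower bound on a term $I(Z;U|E)$ that contains hidden variables $U$. Chicharro (2026) obtained such bounds as sums of minimum information (minInf) terms, for conditional independencies that form a nested chain. We determine the best possible bound. For finite observable alphabets and any list of independencies with one observable side, nested or not, we define a nondecreasing sequence of single minInf terms, each given by a convex program. The sequence converges to the least value of $I(Z;U|E)$ compatible with the observed distribution and the list, and its first term already dominates Chicharro's entire sum. In an example where that sum and all bounds based on the observable entropy vector are trivial, the $n$-th term is $\frac{n}{n+1}\log q$, with $q$ arbitrarily large. For a class of lists that includes the chains, the $n$-th bound is achieved after perturbing the observed distribution by $O(n^{-1/2})$ in total variation, and this order is optimal. We also obtain a complete instrumental test.

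**Keywords:** causal discovery; hidden variables; entropic inequalities; minimum information; unique information; exchangeability; instrumental inequality

**MSC:** 62H22; 62D20; 94A17; 60G09

## 1. Introduction

An independence that involves hidden variables cannot be checked directly, but it can restrict the distribution of the observable ones. Pearl's instrumental inequality [1] is the classical example. Entropic versions of these restrictions have been derived from Shannon inequalities [2], non-Shannon inequalities [3] and $e$-separation [4]. A recurring step is to bound from below the information $I(Z;U|E)$ that hidden variables $U$ carry about an observable target $Z$, given observable variables $E$.

Chicharro and Nguyen [5] carried out this step with the unique information of Bertschinger et al. [6]. Theorem 1 of Chicharro [7] extends their method to an iteration that extracts one minInf term from each independence in a chain. That theorem has three limitations. The targets, conditioning sets and hidden sets of successive independencies must be nested. The later terms are in general non-convex minimizations ([7], Appendix G). Finally, the theorem does not say how far its bound is from the best one.

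We address all three by changing the family over which information is minimized. The new family keeps the whole observed distribution and adds *replicas* of observable variables, each exchangeable with the original in a suitable marginal. The least information carried by the replicas is a convex program. One replica per independence suffices to dominate the bound of [7], and increasing the number of replicas gives the optimal bound in the limit.

The tools have precedents. A single minimization over several predictors defines the union information [8,9]. Our replicas are response functions in the sense of Balke and Pearl [10]. Response functions give complete constraints for graphs with at most one hidden variable per district [11], and related information costs have been minimized in the Bell and basic instrumental scenarios [12,13]. Copies of variables underlie non-Shannon inequalities [14]. Finite exchangeability [15] underlies convergent hierarchies for separability [16] and constrained bilinear optimization [17], and convergent hierarchies are also known for convex-roof entanglement measures [18]. The closest causal result is the completeness of inflation, due to Navascués and Wolfe [19], which also has an $O(n^{-1/2})$ error. Inflation copies the hidden variables of a given graph to test compatibility or to optimize polynomials of the observed distribution. Here only independencies are given, and the objective itself contains the hidden variables. To reconstruct those variables we use secret sharing [20], whose use in realizing prescribed information structures we take from Rauh [21]. Our contribution is the replica family, its comparison with the minInf iteration, and the results on sharpness and convergence.

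Section 2 fixes the setting and restates the bound of [7]. Section 3 presents the results, and Section 4 discusses their scope. The two longer proofs are in the Appendices.

## 2. Methods

### 2.1. Independencies with Hidden Variables

Capital letters denote variables or sets of variables. The observable variables $V$ have finite alphabets and distribution $P$. The hidden variables $U=(U_1,\dots,U_r)$ take values in arbitrary standard Borel spaces. For $S\subseteq[r]=\{1,\dots,r\}$ we write $U_S=(U_i)_{i\in S}$. Equality in distribution is denoted by $\overset{d}{=}$ and total variation distance by $d_{TV}$. We use standard properties of entropy, including the data processing (DP) inequality [22], and standard measure-theoretic probability [23].

Fix a list $\mathcal I$ of $k$ independencies

$$A_j\perp (Z_j,U_{T_j})\mid (B_j,U_{S_j}),\qquad j=1,\dots,k, \tag{1}$$

where $S_j\subseteq T_j\subseteq[r]$, and $A_j,Z_j,B_j$ are pairwise disjoint subsets of $V$. Every conditional independence in which at least one of the two separated sets is observable has this form. No relation between different members of the list is assumed. The alphabets of $A_j$ and $B_j$ are $\mathcal A_j$ and $\mathcal B_j$.

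A *model* of $P$ is a joint distribution of $(V,U)$ that has marginal $P$ and satisfies (1). For disjoint $Z,E\subseteq V$, define

$$\Phi(Z|E)=\inf_{\text{models of }P} I(Z;U|E). \tag{2}$$

Infima and minima over the empty set are $+\infty$. No lower bound on $I(Z;U|E)$ that follows from $P$ and $\mathcal I$, by any method, can exceed $\Phi(Z|E)$.

### 2.2. The Iterative minInf Bound

**Definition 1** (Chain of independencies). Members $1,\dots,\ell$ of $\mathcal I$, possibly after renumbering, form a *chain* for $(Z,E)$ if the following conditions hold. The sets $Z,E,A_1,\dots,A_\ell$ are pairwise disjoint, $T_j=S_j$, and $S_1\supseteq\dots\supseteq S_\ell$. Moreover, with $Z_0=Z$, $A_0=\varnothing$ and $B_0=E$, there are sets $\check Z_j$ such that

$$\check Z_j\subseteq Z_{j-1},\qquad Z_j\subseteq Z_{j-1}\setminus\check Z_j,\qquad \check Z_j\subseteq B_j\subseteq C_j:=A_{j-1}\cup B_{j-1}\cup\check Z_j. \tag{3}$$

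Write $A^{[j]}=(A_1,\dots,A_j)$, and similarly $\check Z^{[j]}$. Let $\Delta P_j$ be the family of distributions that preserve the marginals $P(Z_j,A_j,B_j)$ and $P(Z_i,C_i)$ for $1\le i\le j$. The sum associated with the chain is

$$L(Z|E)=\sum_{j=1}^{\ell}\ \min_{Q\in\Delta P_j} I_Q\big(Z_j;A_j\,\big|\,E,A^{[j-1]},\check Z^{[j]}\big). \tag{4}$$

**Proposition 1** (Iterative minInf bound; Chicharro [7], Theorem 1). *For every model and every chain, $I(Z;U|E)\ge L(Z|E)$.*

In [7] the result is stated one step at a time, with an unobservable nonnegative remainder. Adding the steps and discarding the last remainder gives Proposition 1. The families there also preserve $P(Z_j,U_{S_j},A_j,B_j)$. This does not change the minima in (4), because $U_{S_j}$ can be attached to any $Q\in\Delta P_j$ through its conditional distribution given $(Z_j,A_j,B_j)$.

## 3. Results

We first define the new minInf terms and show that they are valid bounds (Section 3.1). We then compare them with (4) (Section 3.2) and state the main theorem (Section 3.3). Sections 3.4 and 3.5 quantify the gain and the speed of convergence. Section 3.6 treats the instrumental scenario.

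### 3.1. A Data Processing Inequality for Families with Exchangeable Replicas

A *replica* of $A_j$ is a random function from $\mathcal B_j$ to $\mathcal A_j$. At level $n$ we take $n$ replicas $R_j=(R_j^1,\dots,R_j^n)$ for each $j$, and write

$$R=(R_1,\dots,R_k),\qquad R_{\langle T\rangle}=(R_i: S_i\subseteq T).$$

Thus $R_{\langle T\rangle}$ collects the replicas of those independencies whose hidden conditioning variables all belong to $U_T$.

**Definition 2** (Replica family). The family $\Gamma_n$ consists of the distributions $Q$ of $(V,R)$ with the following properties.

- **(C1)** The marginal of $V$ is $P$.
- **(C2)** For every $j\in[k]$ and $t\in[n]$,
$$\big(A_j,\,R_j^t(B_j),\,Z_j,\,B_j,\,R_{\langle T_j\rangle}\setminus R_j^t\big)\ \overset{d}{=}\ \big(R_j^t(B_j),\,A_j,\,Z_j,\,B_j,\,R_{\langle T_j\rangle}\setminus R_j^t\big).$$
- **(C3)** If $S_j=\varnothing$ and $P(B_j=b)>0$, then $R_j^1(b),\dots,R_j^n(b)$ are independent with distribution $P(A_j|B_j=b)$.

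The associated minInf term is

$$M_n(Z|E)=\min_{Q\in\Gamma_n} I_Q(Z;R|E). \tag{5}$$

The constraints are linear in $Q$, so $\Gamma_n$ is a polytope determined by $P$ and $\mathcal I$. By (C1), the objective equals $H_P(Z|E)-H_Q(Z|E,R)$. Conditional entropy is continuous and concave, so (5) is a convex program.

**Proposition 2** (Data processing inequality for replica families). *Every model of $P$ satisfies*
$$I(Z;U|E)\ge M_{n+1}(Z|E)\ge M_n(Z|E)\qquad\text{for all } n\ge1.$$

**Proof.** Deleting the last replica of each $A_j$ maps $\Gamma_{n+1}$ into $\Gamma_n$ and does not increase the objective. This gives the second inequality.

For the first, fix a model and any level. Let $\kappa_j(\cdot|b,u)$ be a version of the conditional distribution of $A_j$ given $B_j=b$ and $U_{S_j}=u$. Given $(V,U)$, draw all the values $R_j^t(b)$ independently, with distributions $\kappa_j(\cdot|b,U_{S_j})$. Properties (C1) and (C3) are immediate.

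To verify (C2), note that the distribution of $R_{\langle T_j\rangle}$ given $(V,U)$ depends only on $U_{T_j}$. Hence, given $(Z_j,B_j,U_{T_j})$, the three objects $A_j$, $R_j^t(B_j)$ and $R_{\langle T_j\rangle}\setminus R_j^t$ are independent. The first two both have distribution $\kappa_j(\cdot|B_j,U_{S_j})$, the first by (1) and the second by construction. They can therefore be exchanged.

The distribution of $(V,R)$ thus belongs to the replica family. Since $R\perp V\mid U$, the DP inequality gives $I(Z;U|E)\ge I(Z;R|E)$. □

### 3.2. Comparison with Sums of minInf Information Terms

By feeding the output of each replica into the later ones, we obtain one distribution that is feasible for all the minimizations in (4).

**Proposition 3** (One replica dominates the iterative bound). *For every chain for $(Z,E)$ contained in $\mathcal I$ and every $Q\in\Gamma_1$,*
$$I_Q(Z;R|E)\ge L(Z|E).$$

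**Proof.** Induction on (3) shows that $B_j\subseteq C_j\subseteq E\cup A^{[j-1]}\cup\check Z^{[j]}$. We can therefore define recursively

$$A_j^*=R_j(B_j^*),\qquad j=1,\dots,\ell.$$

A star on a set means that each of its variables that lies in some $A_i$ is replaced by the corresponding component of $A_i^*$. Variables in $Z\cup E$ are unchanged. With $R_{>j}=(R_{j+1},\dots,R_\ell)$, we claim that

$$(Z_j,A_j^*,B_j^*,R_{>j})\overset{d}{=}(Z_j,A_j,B_j,R_{>j}),\qquad j=0,\dots,\ell. \tag{6}$$

For $j=0$ the two sides coincide. Assume (6) for $j-1$. Since $Z_j\cup C_j\subseteq Z_{j-1}\cup A_{j-1}\cup B_{j-1}$, marginalization gives

$$(Z_j,C_j^*,R_j,R_{>j})\overset{d}{=}(Z_j,C_j,R_j,R_{>j}). \tag{7}$$

Consequently,

$$(Z_j,R_j(B_j^*),B_j^*,R_{>j})\overset{d}{=}(Z_j,R_j(B_j),B_j,R_{>j})\overset{d}{=}(Z_j,A_j,B_j,R_{>j}).$$

The first equality applies the same function to both sides of (7), using $B_j\subseteq C_j$. The second is a marginal of (C2), because $S_i\subseteq S_j$ for $j<i\le\ell$. This proves (6).

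By (6), (7) and (C1), the distribution of $(Z,E,A_1^*,\dots,A_\ell^*)$ preserves all the marginals required by each $\Delta P_j$. Now put $D_j=I(Z_j;R\,|\,E,A^{*[j]},\check Z^{[j]})$, so that $D_0=I_Q(Z;R|E)$. Then

$$D_{j-1}\overset{(a)}{\ge} I\big(Z_j;R\,\big|\,E,A^{*[j-1]},\check Z^{[j]}\big)\overset{(b)}{=} I\big(Z_j;A_j^*\,\big|\,E,A^{*[j-1]},\check Z^{[j]}\big)+D_j. \tag{8}$$

Step (a) uses $Z_j\cup\check Z_j\subseteq Z_{j-1}$ and the chain rule. Step (b) uses the chain rule and the fact that $A_j^*$ is a function of $R$ and the conditioning variables. The first term on the right of (8) is at least the $j$-th minimum in (4). Summing over $j$ and using $D_\ell\ge0$ finishes the proof. □

**Remark 1** (General observable alphabets). Propositions 2 and 3 extend to standard Borel observable variables. In that case a replica is a standard Borel variable with a jointly measurable evaluation map $R_j^t(b)=f_j(b,R_j^t)$, property (C3) is omitted, and minima become infima, in (5) also over these representations. In the proof of Proposition 2, take $R_j^t=(U_{S_j},\xi_j^t)$ with independent uniform variables $\xi_j^t$, and let $f_j$ use $\xi_j^t$ to sample from $\kappa_j$. The rest of both proofs is unchanged. The remaining results use finite observable alphabets.

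### 3.3. The Sharp Lower Bound for Information Terms with Hidden Variables

**Theorem 1** (Sharp minInf bound). *Let $\mathcal I$ be any list of the form (1), and let $Z,E\subseteq V$ be disjoint.*

*(i) The convex programs (5) converge to the optimal bound:*
$$M_1(Z|E)\le M_2(Z|E)\le\cdots,\qquad \lim_{n\to\infty}M_n(Z|E)=\Phi(Z|E). \tag{9}$$

*(ii) If every $\Gamma_n$ is nonempty, some model of $P$ has $I(Z;U|E)=\Phi(Z|E)$. Otherwise $P$ has no model.*

*(iii) For every chain for $(Z,E)$ contained in $\mathcal I$, $M_1(Z|E)\ge L(Z|E)$.*

**Proof.** Part (iii) is Proposition 3. Proposition 2 gives monotonicity and $\lim_n M_n\le\Phi$, and it settles the case in which some $\Gamma_n$ is empty. When all $\Gamma_n$ are nonempty, Appendix A constructs a model with $I(Z;U|E)\le\lim_n M_n$, which proves the rest. □

The program (5) uses all the independencies together, so there is no need to select or order a chain. Its objective and constraints are invariant under permuting the replicas of each $A_j$. By convexity it has an invariant minimizer whenever it is feasible. Such a minimizer is determined by the joint distribution of $V$ and the number of times each function occurs in each $R_j$. For a fixed list and fixed alphabets, the number of unknowns is therefore polynomial in $n$.

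### 3.4. An Example with an Unbounded Gain

Let $q$ be an odd prime, and let $\alpha,\beta,J$ be independent and uniform on the field $\mathbb F_q$. Define three observable variables

$$Z=(\alpha,\beta),\qquad A=(J,\ \alpha+\beta J),\qquad E=(J+1,\ \alpha+\beta(J+1)). \tag{10}$$

Thus $Z$ is a nonvertical line, and $A$ and $E$ are consecutive points on it. The list contains only $A\perp Z\mid U$, which is a chain of length one.

**Proposition 4** (Unbounded separation). *For the distribution (10),*
$$L(Z|E)=0,\qquad M_n(Z|E)=\frac{n}{n+1}\log q,\qquad \Phi(Z|E)=H(Z|E)=\log q.$$
*No valid lower bound that depends only on the marginals $P(Z,A)$ and $P(Z,E)$ is positive at this distribution. The same holds for bounds that depend only on the entropies of the subsets of $\{Z,A,E\}$.*

**Proof.** We have $(Z,A)\overset{d}{=}(Z,E)$. The distribution obtained by setting $A=E$ therefore preserves both marginals. It has $I(Z;A|E)=0$, so $L=0$. It also has the model $U=E$, with $I(Z;U|E)=0$, which proves the assertion about marginals.

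In (10), each variable has entropy $2\log q$, and each pair and the triple have entropy $3\log q$. The same is true of $Z=(c,x)$, $A=(c,y)$, $E=(c,x+y)$, with $c,x,y$ independent and uniform on $\mathbb F_q$. This distribution has the model $U=c$, with $I(Z;U|E)=0$, which proves the assertion about entropies.

Each point lies on $q$ nonvertical lines, so $H(Z|E)=\log q$. Let $Q\in\Gamma_n$ and put $R^0=A$. There is no observable conditioning set, so each replica is a point. By (C2), the points $R^0,\dots,R^n$ are exchangeable given $Z$. In particular, they all lie on $Z$.

Let $J^t$ be the first coordinate of $R^t$, and consider the events

$$G_s=\{J^t=J^s+1\ \text{ for all } t\ne s\},\qquad s=0,\dots,n.$$

They have equal probability, and they are disjoint because $2\ne0$ in $\mathbb F_q$. Hence $Q(G_0)\le1/(n+1)$. The event $G_0$ says that $R^1=\dots=R^n=E$. Outside it, $(E,R)$ contains two distinct points of $Z$ and so determines $Z$. On it, at most $q$ lines are possible. Therefore

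$$H_Q(Z|E,R)\le\frac{\log q}{n+1}. \tag{11}$$

To obtain equality, choose $Z$, $s\in\{0,\dots,n\}$ and $J'\in\mathbb F_q$ independently and uniformly. Set $J^s=J'$ and $J^t=J'+1$ for $t\ne s$. Let $R^t$ and $E$ be the points of $Z$ with first coordinates $J^t$ and $J^0+1$, and let $A=R^0$. This distribution belongs to $\Gamma_n$, and $G_0=\{s=0\}$. On $G_0$, the line $Z$ is uniform on the $q$ nonvertical lines through $E$, given $(E,R)$. So (11) is an equality, which gives $M_n$. Theorem 1 then gives $\Phi$. □

The example also shows that the limit in (9) cannot in general be replaced by a finite level.

### 3.5. Rate of Convergence

Call $\mathcal I$ *triangular* for $(Z,E)$ if every $S_j$ is nonempty and every $A_j$ is disjoint from $Z\cup E$ and from $A_i\cup Z_i\cup B_i$ for all $i<j$. Every chain whose members all involve hidden variables is triangular. Triangularity requires no nesting. Put

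$$\delta_n=\frac1{\sqrt n}\sum_{j=1}^k3^{\,k-j}\sqrt{|\mathcal A_j|}. \tag{12}$$

**Theorem 2** (Accuracy of a finite level). *Let $\mathcal I$ be triangular for $(Z,E)$, and let $M_n(Z|E)$ be computed from $P$.*

*(i) There is a distribution $P'$ with $P'(Z,E)=P(Z,E)$ and $d_{TV}(P,P')\le\delta_n$ that has a model with finite hidden alphabets and $I(Z;U|E)\le M_n(Z|E)$.*

*(ii) If every joint value of $V$ has probability at least $p>0$, then*
$$0\le\Phi(Z|E)-M_n(Z|E)\le\frac{\delta_n}{p}\,H(Z|E).$$

*(iii) The order $n^{-1/2}$ in (i) is optimal. For a fixed chain of length one, fixed alphabets and every even $n$, there is a $P$ with $M_n(Z|E)=0$ for which every $P'$ that preserves $P(Z,E)$ and has a model with $I(Z;U|E)=0$ satisfies $d_{TV}(P,P')\ge\delta_n/8$.*

**Proof.** See Appendix B. □

### 3.6. Instrumental Entropic Inequalities and a Complete Test

Let $Z,X,W$ be disjoint sets of observable variables. The *instrumental hypothesis* is that $P$ has a model in which also $Z\perp U\mid W$.

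Partition $Z$ into blocks $Z^{(1)},\dots,Z^{(h)}$, and put $E^{(i)}=(W,X,Z^{(1)},\dots,Z^{(i-1)})$. For each $i$, choose in $\mathcal I$ a possibly empty chain for $(Z^{(i)},E^{(i)})$. Proposition 6 of [7] states that the hypothesis implies

$$H(X|Z,W)\ge\sum_{i=1}^hL(Z^{(i)}|E^{(i)}). \tag{13}$$

**Proposition 5** (Complete instrumental test). *The instrumental hypothesis holds if and only if $M_n(Z|W)=0$ for all $n$. Moreover, for every $P$, every $n$, and every choice of blocks and chains,*

$$\sum_{i=1}^hL(Z^{(i)}|E^{(i)})\ \le\ M_n(Z|W,X)\ \le\ H(X|Z,W)+M_n(Z|W). \tag{14}$$

**Proof.** The equivalence follows from Theorem 1(i,ii) with $E=W$. For $Q\in\Gamma_n$,

$$\sum_iL(Z^{(i)}|E^{(i)})\overset{(a)}{\le}\sum_iI_Q(Z^{(i)};R|E^{(i)})\overset{(b)}{=}I_Q(Z;R|W,X)\overset{(c)}{\le}H(X|Z,W)+I_Q(Z;R|W).$$

Step (a) applies Proposition 3 to the first replicas. Step (b) is the chain rule. Step (c) follows from the identity
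$$I_Q(Z;R|W,X)=I_Q(Z;R|W)+I_Q(Z;X|R,W)-I(Z;X|W)$$
and the bound $I_Q(Z;X|R,W)\le H(X|W)$. Minimizing over $Q$ gives (14). □

The hypothesis thus implies $H(X|Z,W)\ge M_1(Z|W,X)$, and this single inequality implies every instance of (13). The implication is strict. In example (10), with $W=E$ and $X$ constant, (13) reads $0\ge0$, while the new inequality fails by $\frac12\log q$. Each condition $M_n(Z|W)=0$ is a linear feasibility problem: it asks for a $Q\in\Gamma_n$ with $Q(Z,W,R)=P(Z|W)\,Q(W,R)$.

## 4. Discussion

For finite observable alphabets, Theorem 1 determines how large a lower bound on $I(Z;U|E)$ can be derived from independencies of the form (1). The bound is a limit of convex minInf terms and needs none of the nesting conditions of [7]. Proposition 4 shows that the change of family matters, since the marginals preserved by the iteration can miss all of the hidden information.

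Sharpness is relative to the listed independencies. A causal graph may also impose statements with hidden variables on both sides, such as $U_1\perp U_2$. Our bounds remain valid for such a graph, but we do not claim that they are optimal for it. We prove a rate only for triangular lists, and we do not know whether the order in Theorem 2(ii) is optimal.

The programs grow quickly with the alphabets, and an efficient exact method for general lists should not be expected. Indeed, for the single independence $A_1\perp Z_1\mid U$, with target $Z=(A_1,Z_1)$ and $E=\varnothing$, the quantity $\Phi$ is Wyner's common information [24], which is NP-hard to compute [25].

## Appendix A. Completion of the Proof of Theorem 1

We need two lemmas. The first is a second-moment estimate of finite de Finetti type (compare [15]). Write $R^{\le m}$ for the replicas with index $t\le m$, and put

$$F_j^m=\big(Z_j,B_j,R^{\le m}_{\langle T_j\rangle}\big).$$

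Let $K_j^m$ be the empirical distribution of $R_j^1(B_j),\dots,R_j^m(B_j)$, viewed as a vector in $\mathbb R^{\mathcal A_j}$. It is a function of $(B_j,R_j^{\le m})$, and hence of $F_j^m$.

**Lemma A1** (Replicas predict the original variable). *For $Q\in\Gamma_n$ and $1\le m\le n$,*

$$\mathbb E\,\big\|Q(A_j=\cdot\,|F_j^m)-K_j^m\big\|_2^2\le\frac1m+\frac1{n+1-m}. \tag{A1}$$

**Proof.** Let $x_0\in\mathbb R^{\mathcal A_j}$ be the indicator vector of the value of $A_j$, and let $x_t$ be that of $R_j^t(B_j)$. For $t>m$, the exchange in (C2) for $(j,t)$ leaves $F_j^m$ fixed. Thus $\mathbb E[x_t|F_j^m]=\mathbb E[x_0|F_j^m]$. With

$$\bar x=\frac{x_0+x_{m+1}+\dots+x_n}{n+1-m},$$

the vector inside the norm in (A1) equals $\mathbb E[\bar x-K_j^m\,|\,F_j^m]$. By Jensen's inequality it suffices to bound $\mathbb E\|\bar x-K_j^m\|_2^2$.

For distinct $s,t\ge1$, the exchange for $(j,t)$ leaves $x_s$ fixed, and the exchange for $(j,s)$ leaves $x_t$ fixed. Hence

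$$\mathbb E\langle x_s,x_0\rangle=\mathbb E\langle x_s,x_t\rangle=\mathbb E\langle x_0,x_t\rangle.$$

So the numbers $\mathbb E\langle x_s,x_t\rangle$, for $0\le s<t\le n$, have a common value $\gamma\ge0$. Write $\bar x-K_j^m=\sum_{t=0}^nc_tx_t$. Since $\sum_tc_t=0$ and $\|x_t\|_2=1$,

$$\mathbb E\Big\|\sum_tc_tx_t\Big\|_2^2=(1-\gamma)\sum_tc_t^2\le\frac1m+\frac1{n+1-m}.\qquad\square$$

The second lemma turns replicas into hidden variables. A set $U_T$ must reveal $R_j$ when $S_j\subseteq T$. It must also conceal the other replicas, because conditioning on them could destroy an independence. Additive secret sharing [20,21] does both.

**Lemma A2** (Reconstruction of hidden variables). *Let $(V,R_1,\dots,R_k)$ be jointly distributed, each $R_j$ taking values in a finite or countable product of finite sets. Suppose that, for each $j$, the conditional distribution $\pi_j$ of $A_j$ given $(Z_j,B_j,R_{\langle T_j\rangle})$ is almost surely a function of $(B_j,R_j)$, and of $B_j$ alone if $S_j=\varnothing$. Then the distribution of $V$ has a model with*
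$$I(Z;U|E)\le I(Z;R|E).$$
*If $R$ has a finite alphabet, so does $U$.*

**Proof.** Identify the alphabet of $R_j$ with a product of finite cyclic groups. This is a compact abelian group, and its uniform product measure is invariant under translation and negation.

For each $j$ with $S_j\ne\varnothing$, create shares $(\sigma_{ji})_{i\in S_j}$ in this group. Draw all but one of them uniformly and independently of everything else, and choose the last so that $\sum_{i\in S_j}\sigma_{ji}=R_j$. Given $(V,R)$, the shares for different $j$ are independent. By invariance of the uniform measure, any proper subset of the shares of $R_j$ is then independent and uniform. Define

$$U_i=(\sigma_{ji}: j\in[k],\ i\in S_j).$$

Fix $T\subseteq[r]$ and condition on $(V,R)$. The shares of $R_j$ contained in $U_T$ have a fixed distribution if $S_j\not\subseteq T$. Otherwise their distribution depends only on $R_j$. Therefore

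$$V\perp U_T\mid R_{\langle T\rangle}. \tag{A2}$$

By (A2) with $T=T_j$, the conditional distribution of $A_j$ given $(Z_j,B_j,R_{\langle T_j\rangle},U_{T_j})$ is still $\pi_j$. This is a function of $(B_j,U_{S_j})$, because $U_{S_j}$ determines $R_j$ when $S_j\ne\varnothing$. By the tower property, $\pi_j$ is the conditional distribution of $A_j$ both given $(Z_j,B_j,U_{T_j})$ and given $(B_j,U_{S_j})$. This proves (1). Finally, (A2) with $T=[r]$ and the DP inequality give the information bound. □

**Proof of Theorem 1, concluded.** Suppose that all $\Gamma_n$ are nonempty. Let $M=\lim_nM_n(Z|E)\le H(Z|E)$, and choose a minimizer $Q_n\in\Gamma_n$ for each $n$.

For $m\le n$, the marginal of $Q_n$ on $(V,R^{\le m})$ lies in the compact set $\Gamma_m$ and has objective at most $M$. Along a diagonal subsequence these marginals converge for every $m$. The limits are consistent, so Kolmogorov's extension theorem gives a distribution $Q_\infty$ with infinitely many replicas of each $A_j$. Its marginal on $(V,R^{\le m})$ lies in $\Gamma_m$, and by continuity $I_{Q_\infty}(Z;R^{\le m}|E)\le M$.

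By Lévy's upward theorem, $Q_\infty(Z=\cdot\,|E,R^{\le m})$ converges almost surely to $Q_\infty(Z=\cdot\,|E,R)$. Entropy is bounded and continuous on a finite simplex, so

$$I_{Q_\infty}(Z;R|E)=\lim_{m\to\infty}I_{Q_\infty}(Z;R^{\le m}|E)\le M. \tag{A3}$$

Next, apply Lemma A1 to the finite marginals of $Q_\infty$ and let $n\to\infty$. This gives

$$\mathbb E\,\big\|Q_\infty(A_j=\cdot\,|F_j^m)-K_j^m\big\|_2^2\le\frac1m.$$

By Lévy's theorem again, $Q_\infty(A_j=\cdot\,|F_j^m)$ converges in $L^2$ to $\pi_j=Q_\infty(A_j=\cdot\,|Z_j,B_j,R_{\langle T_j\rangle})$. Hence $K_j^m\to\pi_j$ in $L^2$, and almost surely along a subsequence. Each $K_j^m$ is a function of $(B_j,R_j)$, so $\pi_j$ is almost surely such a function too. If $S_j=\varnothing$, then (C3) and the law of large numbers, applied at each of the finitely many values of $B_j$ with positive probability, give $\pi_j=P(A_j=\cdot\,|B_j)$.

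Lemma A2 now applies. Together with (A3), it gives a model of $P$ with $I(Z;U|E)\le M$. □

## Appendix B. Proof of Theorem 2

**Proof of (i).** Since every $S_j$ is nonempty, taking $U_i=V$ for all $i$ gives a model of any distribution. In particular, $\Gamma_n$ is nonempty. Take a minimizer, put $m=\lceil n/2\rceil$, and let $\mu_0$ be its marginal on $(V,R^{\le m})$.

Regard $K_j^m$ as a fixed Markov kernel from $F_j^m$ to $A_j$. For any distribution $\mu$ of $(V,R^{\le m})$, define

$$\Lambda_j(\mu)=d_{TV}\big(\mu(F_j^m,A_j),\ \mu(F_j^m)\,K_j^m(A_j|F_j^m)\big).$$

Both $m$ and $n+1-m$ are at least $n/2$. Lemma A1 and the Cauchy–Schwarz inequality therefore give

$$\Lambda_j(\mu_0)\le\tfrac12\sqrt{|\mathcal A_j|}\,\sqrt{4/n}=\sqrt{|\mathcal A_j|/n}. \tag{A4}$$

The triangle inequality and the contraction of total variation under kernels give

$$\Lambda_j(\mu)\le\Lambda_j(\mu_0)+2\,d_{TV}(\mu,\mu_0). \tag{A5}$$

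For $j=1,\dots,k$, obtain $\mu_j$ from $\mu_{j-1}$ as follows. For each value $f$ of $F_j^m$, take a maximal coupling of $\mu_{j-1}(A_j|f)$ and $K_j^m(\cdot|f)$. Use it to redraw $A_j$ given $f$ and the old value of $A_j$, leaving all other variables unchanged. The value changes with probability $\Lambda_j(\mu_{j-1})$. By (A4) and (A5), the distances $d_j=d_{TV}(\mu_j,\mu_0)$ satisfy

$$d_j\le d_{j-1}+\Lambda_j(\mu_{j-1})\le3d_{j-1}+\sqrt{|\mathcal A_j|/n}.$$

Hence $d_k\le\delta_n$.

After step $j$, the conditional distribution of $A_j$ given $F_j^m$ is exactly $K_j^m$. By triangularity, later steps do not alter $(F_j^m,A_j)$, and no step alters $(Z,E,R^{\le m})$. So $\mu_k$ satisfies the hypothesis of Lemma A2, and

$$I_{\mu_k}(Z;R^{\le m}|E)=I_{\mu_0}(Z;R^{\le m}|E)\le M_n(Z|E).$$

The distribution $P'=\mu_k(V)$ has the required properties. □

**Proof of (ii).** For every $v$ we have $P'(v)\le P(v)+\delta_n\le(1+\delta_n/p)P(v)$. With $\lambda=\delta_n/(p+\delta_n)$, it follows that

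$$P=(1-\lambda)P'+\lambda P''$$

for a distribution $P''$ with $P''(Z,E)=P(Z,E)$.

Draw a bit $\Theta$ that equals $1$ with probability $\lambda$. If $\Theta=0$, use the model of $P'$ from (i). If $\Theta=1$, use the model $U_i=V$ of $P''$. Append $\Theta$ to every $U_i$. Every conditioning set in (1) then determines $\Theta$, so the mixture is a model of $P$. Since $\Theta$ is independent of $(Z,E)$,

$$\Phi(Z|E)\le I(Z;U|E)=I(Z;U|E,\Theta)\le(1-\lambda)M_n(Z|E)+\lambda H(Z|E).$$

Now use $\lambda\le\delta_n/p$ and Proposition 2. □

**Proof of (iii).** Let $n$ be even, and let $A,R^1,\dots,R^n$ be independent uniform signs. Define $Z=(Z',Z'')$ and $E$ by

$$Z'=\operatorname{sgn}\Big(A+\sum_tR^t\Big),\qquad Z''=A,\qquad E=\operatorname{sgn}\Big(\sum_tR^t\Big)\in\{-1,0,1\}.$$

Let $P$ be the distribution of $(Z,E,A)$, and let the list consist of $A\perp Z'\mid U$. This is a chain, and $\delta_n=\sqrt{2/n}$.

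Since $Z'$ is symmetric in the $n+1$ signs, their joint distribution with $(Z,E)$ belongs to $\Gamma_n$. We have $Z'=E$ if $E\ne0$, and $Z'=A$ otherwise. So $Z$ is a function of $(E,A)$. Since $A\perp R\mid E$, this gives $I(Z;R|E)=0$ and hence $M_n(Z|E)=0$. Also,

$$\rho:=\mathbb E[Z'Z'']=P(E=0)=2^{-n}\binom n{n/2}\ge\frac1{\sqrt{2n}}.$$

Now take $P'$ with $P'(Z,E)=P(Z,E)$ and a model of $P'$ with $I(Z;U|E)=0$. All expectations below refer to this model. Put $\eta=P'(A\ne Z'')$, so that $\eta\le d_{TV}(P,P')$.

From $Z''\perp E$ and $Z''\perp U\mid E$ we get $Z''\perp U$, so $\mathbb E[Z''|U]=0$. Therefore
$$\mathbb E\big|\mathbb E[A|U]\big|\le\mathbb E|A-Z''|=2\eta.$$
Using $A\perp Z'\mid U$, we obtain

$$\rho\le\mathbb E[Z'A]+2\eta=\mathbb E\big[\mathbb E[Z'|U]\,\mathbb E[A|U]\big]+2\eta\le4\eta.$$

Hence $d_{TV}(P,P')\ge1/(4\sqrt{2n})=\delta_n/8$. □

## References

1. Pearl, J. On the testability of causal models with latent and instrumental variables. In Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence, 1995; pp. 435–443.
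2. Chaves, R.; Luft, L.; Maciel, T.O.; Gross, D.; Janzing, D.; Schölkopf, B. Inferring latent structures via information inequalities. In Proceedings of the 30th Conference on Uncertainty in Artificial Intelligence, 2014; pp. 112–121.
3. Weilenmann, M.; Colbeck, R. Non-Shannon inequalities in the entropy vector approach to causal structures. *Quantum* **2018**, *2*, 57.
4. Finkelstein, N.; Zjawin, B.; Wolfe, E.; Shpitser, I.; Spekkens, R.W. Entropic inequality constraints from $e$-separation relations in directed acyclic graphs with hidden variables. *arXiv* **2021**, arXiv:2107.07087.
5. Chicharro, D.; Nguyen, J.K. Causal structure learning with conditional and unique information groups-decomposition inequalities. *Entropy* **2024**, *26*, 440.
6. Bertschinger, N.; Rauh, J.; Olbrich, E.; Jost, J.; Ay, N. Quantifying unique information. *Entropy* **2014**, *16*, 2161–2183.
7. Chicharro, D. Causally informative entropic inequalities within families of distributions with shared marginals. *Entropy* **2026**, *28*, 472.
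8. Griffith, V.; Koch, C. Quantifying synergistic mutual information. In *Guided Self-Organization: Inception*; Springer, 2014; pp. 159–190.
9. Kolchinsky, A. A novel approach to the partial information decomposition. *Entropy* **2022**, *24*, 403.
10. Balke, A.; Pearl, J. Bounds on treatment effects from studies with imperfect compliance. *J. Am. Stat. Assoc.* **1997**, *92*, 1171–1176.
11. Sachs, M.C.; Gabriel, E.E.; Evans, R.J.; Sjölander, A. Deriving complete constraints in hidden variable models. *arXiv* **2026**, arXiv:2601.11242.
12. Montina, A.; Wolf, S. Information-based measure of nonlocality. *arXiv* **2013**, arXiv:1312.6290.
13. Miklin, N.; Gachechiladze, M.; Moreno, G.; Chaves, R. Causal inference with imperfect instrumental variables. *arXiv* **2021**, arXiv:2111.03029.
14. Zhang, Z.; Yeung, R.W. On characterization of entropy function via information inequalities. *IEEE Trans. Inf. Theory* **1998**, *44*, 1440–1452.
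15. Diaconis, P.; Freedman, D. Finite exchangeable sequences. *Ann. Probab.* **1980**, *8*, 745–764.
16. Doherty, A.C.; Parrilo, P.A.; Spedalieri, F.M. Complete family of separability criteria. *Phys. Rev. A* **2004**, *69*, 022308.
17. Berta, M.; Borderi, F.; Fawzi, O.; Scholz, V. Semidefinite programming hierarchies for constrained bilinear optimization. *arXiv* **2018**, arXiv:1810.12197.
18. van Cleemput, A.; Gühne, O.; Rico, A. Entanglement measures and LOCC conversion criteria from Schur–Weyl duality. *arXiv* **2026**, arXiv:2610.37785.
19. Navascués, M.; Wolfe, E. The inflation technique completely solves the causal compatibility problem. *J. Causal Inference* **2020**, *8*, 70–91.
20. Ito, M.; Saito, A.; Nishizeki, T. Secret sharing scheme realizing general access structure. In Proceedings of IEEE Globecom, 1987; pp. 99–102.
21. Rauh, J. Secret sharing and shared information. *Entropy* **2017**, *19*, 601.
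22. Cover, T.M.; Thomas, J.A. *Elements of Information Theory*, 2nd ed.; Wiley, 2006.
23. Kallenberg, O. *Foundations of Modern Probability*, 2nd ed.; Springer, 2002.
24. Wyner, A.D. The common information of two dependent random variables. *IEEE Trans. Inf. Theory* **1975**, *21*, 163–179.
25. Bruno, R.; Vaccaro, U. Wyner's common information and the common entropy are NP-hard to compute. *arXiv* **2026**, arXiv:2610.15402.
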